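# Risk Aversion and Optimal Portfolios in Piecewise Deterministic and Jump-Diffusion Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Black-Scholes market a more risk averse investor holds less stock at every time and wealth level. We ask when this remains true for one stock whose excess return is a Lévy process with finite positive mean. Two classes are treated: arbitrage-free piecewise deterministic markets with nonzero excess drift between jumps, and markets with a Brownian part whose jumps have Blumenthal-Getoor index below two (and a finite third moment if they are all upward). Utility functions have bounded and sufficiently large relative risk aversion. In these classes the comparison holds for all horizons if and only if the market is complete. With a Brownian part and downward jumps, however rare or small, the more risk averse investor can hold over ten percent more stock at short horizons. If such jumps are rare enough, a reversal occurs in any prescribed interval of horizons, with a margin that does not vanish with the jump intensity.

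**Keywords:** Piecewise Deterministic Markov Processes, Portfolio Problems, Risk Aversion, Market Completeness.

**AMS 2020 subject classification:** Primary 91G10, Secondary 93E20, 60G51

## 1 Introduction

By a classical theorem of Pratt [13] and Arrow [1], the more risk averse of two equally wealthy investors puts less money into a risky asset. This is a one-period statement. In a dynamic problem the position is governed by the value function rather than by the utility function, and it is unclear whether the comparison survives. Bäuerle and Rieder [2, 3] solve the terminal wealth problem in piecewise deterministic markets for general utility functions. They prove that an optimal portfolio exists and compute it for power utility. Here we ask how this portfolio depends on the utility function, and we allow a Brownian part as well.

For the Black-Scholes market Xia [16] proved that both the positions and the risk aversions of the value functions are ordered. Related monotonicity results are due to Borell [5]. In discrete time, examples show that value functions need not inherit risk attitudes (see [14] and [8]). Dybvig and Wang [7] compare the laws of optimal payoffs. Beiglböck, Muhle-Karbe and Temme [4] extend that comparison to complete markets and to power investors under independent increments, and they show that it can be destroyed by changing a model on an event of small probability. To our knowledge it has not been decided which time-homogeneous jump markets obey the Arrow-Pratt theorem.

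We answer this for the markets and utility functions specified in Section 2: **the theorem holds exactly when the market is complete** (Theorem 4). Thus it holds in the Black-Scholes market and in the Poisson market with one jump size. It fails in every other market of the class, including the jump-diffusions of Merton and Kou with positive risk premium. The order of the value functions is preserved only when there are no jumps.

The failure does not fade as the jumps disappear. A Brownian part together with any downward jumps allows a reversal by more than ten percent at short horizons. Sufficiently rare downward jumps allow a reversal near any given horizon, by a factor independent of their intensity (Theorem 3).

The reason is a deadline effect. An investor who pursues a wealth target may have to take very large positions shortly before the horizon, as shown by Kulldorff [11] and Browne [6]. The possibility of a crash limits the position of an investor who fears deep losses (compare [12]). She therefore cannot count on a late gamble, and she invests more beforehand.

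Section 2 sets up the model and the Bellman equation. Section 3 treats complete markets. Section 4 constructs the reversals, first without and then with a Brownian part. Section 5 gives the characterization and lists the cases that remain open.

## 2 The Terminal Wealth Problem

All prices are discounted by the bond. The stock satisfies $dS_t=S_{t-}dL_t$, where

$$L_t=mt+\sigma W_t+\int_0^t\!\!\int y\,\tilde N(ds,dy),\qquad m>0,\ \sigma\ge0 .$$

Here $W$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson measure with Lévy measure $\nu$ on $(-1,\infty)\setminus\{0\}$. We require $\int\min(|y|,|y|^\beta)\,\nu(dy)<\infty$ for some $\beta\in(1,2)$, and we impose the

**Market Assumption (A):** One of the following holds.

(P) $\sigma=0$, $\nu$ is finite, the drift $b:=m-\int y\,\nu(dy)$ is nonzero, and $\nu(\{y:by<0\})>0$.

(D) $\sigma>0$. If $\nu((-1,0))=0$, then also $\int y^3\nu(dy)<\infty$.

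Case (P) is the market of [3, Section 4.1] with one stock and controlled flow. Its last condition only excludes arbitrage. Under (A) the market is complete in exactly two cases: when $\nu=0$, and when $\sigma=0$ and $\nu$ is a single atom.

As in [3], the fraction $\pi_t$ of wealth held in the stock lies in $[0,1]$, and $dX_t=\pi_tX_{t-}dL_t$. With $\tau$ denoting the remaining time, the value function is

$$V(\tau,x):=\sup_\pi\mathbb E_x^\pi U(X_\tau),$$

where the supremum runs over predictable strategies. Put

$$\psi_\gamma(\pi):=m-\gamma\sigma^2\pi+\int y\big[(1+\pi y)^{-\gamma}-1\big]\nu(dy).$$

Fix $\gamma>1$ so large that $\psi_\gamma(1/2)<0$, which (A) permits. In case (D) we take $\gamma>2m/\sigma^2$. Let $\mathbb U$ be the set of all $U\in C^2(0,\infty)$ such that $U'>0$ and

$$\gamma\le R_U(x):=-\frac{xU''(x)}{U'(x)}\le\Gamma\qquad\text{for some }\Gamma=\Gamma(U)<\infty .$$

For these investors the portfolio constraint never binds, so it plays no role in our reversals.

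We write $U_1\succeq U_2$ if $U_1'/U_2'$ is nonincreasing, that is, if $U_1$ is more risk averse. For an amount $\theta$ held in the stock let

$$\mathcal A^\theta v(x):=m\theta v'(x)+\tfrac12\sigma^2\theta^2v''(x)+\int\big[v(x+\theta y)-v(x)-\theta yv'(x)\big]\nu(dy).$$

The next lemma collects facts of a standard kind. For the inheritance of bounds on $R_U$ see also [10].

**Lemma 1.** *Let $U\in\mathbb U$.*

a) *$V$ is continuous and nondecreasing in $\tau$, and*
$$U(x)\le V(\tau,x)\le U(xe^{m\tau}).\tag{1}$$
*The derivative $V_x>0$ exists, $x^\gamma V_x$ is nonincreasing in $x$, and $x^\Gamma V_x$ is nondecreasing in $x$.*

b) *For $\tau>0$ the derivatives $V_\tau$, $V_x$ and, in case (D), $V_{xx}$ are continuous, and $V_\tau=\max_{0\le\theta\le x}\mathcal A^\theta V$. The maximizer $\theta(\tau,x)$ is unique, continuous and in $(0,x/2)$. It is the zero of*
$$\Psi(\theta):=mV_x+\sigma^2\theta V_{xx}+\int y\big[V_x(\tau,x+\theta y)-V_x(\tau,x)\big]\nu(dy).\tag{2}$$

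c) *$V$ is unchanged if all self-financing strategies with nonnegative wealth are admitted. An optimal strategy exists. A strategy is optimal if and only if it holds the amount $\theta(\tau-t,X_{t-})$, $dt\otimes d\mathbb P$-a.e.*

*Proof.* Normalize $U(\infty)=0$ and choose $\pi_0\in(0,1/2)$ with $\psi_\Gamma(\pi_0)>0$. For the moment let $V$ denote the value for strategies in $[\pi_0,1/2]$. Their wealth processes have uniformly bounded negative moments of every order.

The function $U$ is a convex function of $-x^{1-\Gamma}$. This property survives scaling of $x$, expectations and suprema, so $V(\tau,\cdot)$ has it too.

Further, $U$ is a concave function of $-x^{1-\gamma}$. The power mean $M$ with exponent $1-\gamma$ is concave and homogeneous. If $X^1,X^2$ start at $x_1,x_2$ and $(c_1,c_2)=\nabla M(x_1,x_2)$, then

$$\tfrac12U(X^1_\tau)+\tfrac12U(X^2_\tau)\le U\big(M(X^1_\tau,X^2_\tau)\big)\le U(c_1X^1_\tau+c_2X^2_\tau).$$

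The process $c_1X^1+c_2X^2$ is admissible and starts at $M(x_1,x_2)$. Hence $V(\tau,\cdot)$ is a concave function of $-x^{1-\gamma}$. The claims about $V_x$ follow.

Since $|\mathcal A^{\pi x}U|\le C|U|$ for $\pi\le1/2$, we have $V(\tau+h,x)/V(\tau,x)\in[e^{-Ch},e^{Ch}]$. Thus $V$ is locally Lipschitz, and $V_x$ is locally Lipschitz in $x$ and $\frac12$-Hölder in $\tau$. By the inequality $\min(y^2,|y|h^{1/2})\le|y|^\beta h^{1-\beta/2}$, the jump integral in $\mathcal A^{\pi x}V$ is locally Hölder in $(\tau,x)$, uniformly in $\pi$.

By dynamic programming, $V$ is a viscosity solution of $V_\tau=\max_{\pi\in[\pi_0,1/2]}\mathcal A^{\pi x}V$, and the jump integral may be treated as a given function. In case (P) the right side is continuous, so $V\in C^1$. In case (D) we use the interior regularity theorem for Bellman equations [15]: if the equation is uniformly parabolic and its data are Hölder continuous uniformly in the control, then $V_\tau$ and $V_{xx}$ are locally Hölder continuous.

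The bounds on $V_x$ give $\psi_\Gamma(\pi)\le\Psi(\pi x)/V_x\le\psi_\gamma(\pi)$. So the strictly concave map $\theta\mapsto\mathcal A^\theta V$ has its global maximum in $(\pi_0x,x/2)$.

Now let $X$ be any nonnegative wealth process. Apply Itô's formula to the bounded process $V(\tau-t,X_t+\varepsilon)$ and let $\varepsilon\downarrow0$. This gives $\mathbb EU(X_\tau)\le V(\tau,x)$, and by Fatou's lemma equality forces the stated feedback rule. Conversely, this rule gives equality by the moment bounds. Thus the auxiliary value equals the original and the unconstrained value. Existence follows from [9, Theorem 2.2], because an equivalent martingale measure exists and $U$ is bounded above and satisfies the Inada conditions. Holding only the bond gives monotonicity in $\tau$ and the first inequality in (1). Jensen's inequality gives the second. □

**Definition 1.** *The market has the* Arrow-Pratt property *if $\theta_1(\tau,x)\le\theta_2(\tau,x)$ for all $\tau,x>0$ whenever $U_1\succeq U_2$ in $\mathbb U$.*

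## 3 Comparison in Complete Markets

The Black-Scholes case of the next theorem is due to Xia [16]. Our proof covers both complete markets and uses the single crossing of optimal payoffs from [7, 4].

**Theorem 1.** *Suppose that (A) holds and the market is complete. Then:*

a) *The market has the Arrow-Pratt property.*

b) *If $\nu\ne0$, then for every $\tau>0$ there are $U_1\succeq U_2$ in $\mathbb U$ such that $V_1(\tau,\cdot)\not\succeq V_2(\tau,\cdot)$.*

*Proof.* a) Let $\mathbb Q$ be the martingale measure and $Z$ its density at time $\tau$. If $\nu=0$, then $Z$ is a constant times $\exp(-mL_\tau/\sigma^2)$. If $\nu=\lambda\delta_y$, then $Z=\kappa^Ne^{-\lambda(\kappa-1)\tau}$, where $N$ counts the jumps and $\kappa=1-m/(\lambda y)>0$. In both cases $Z$ is a decreasing function of $L_\tau$.

Let $I=(U')^{-1}$. The optimal terminal wealth is $I(pZ)$, where $p=V_x(\tau,x)$ solves $x=f(p):=\mathbb E^{\mathbb Q}I(pZ)$ (see [9, Theorem 2.0]). By (2), the optimal amount is $-mpf'(p)/\sigma^2$ in the first market and $(f(\kappa p)-f(p))/y$ in the second. Gaussian and Poisson integration by parts turn both expressions into

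$$\theta(\tau,x)=\mathbb E^{\mathbb Q}[L_\tau I(pZ)]\big/\mathbb E^{\mathbb Q}[L_\tau^2].$$

Let $X^i=I_i(p_iZ)$ belong to the same initial wealth. Then $X^2\ge X^1$ if and only if $(U_1'/U_2')(X^2)\le p_1/p_2$. Hence $X^2-X^1$ changes sign at most once as $L_\tau$ increases, and from minus to plus. Its $\mathbb Q$-mean is zero, so $\mathbb E^{\mathbb Q}[L_\tau(X^2-X^1)]\ge0$.

b) Differentiating $f$ gives $-V_x/V_{xx}=\mathbb E^{\mathbb Q}[X_\tau/R_U(X_\tau)]$. Start at $x=1$ with power utilities of relative risk aversion $\gamma_1>\gamma_2\ge\gamma+1$. Then

$$\log X^i=-N\gamma_i^{-1}\log\kappa-\kappa\lambda\tau(\kappa^{-1/\gamma_i}-1).$$

For all but countably many $\gamma_1$, the laws of $X^1$ and $X^2$ have no common atom.

Multiply both marginal utilities by one smooth function $k>0$ with $xk'/k\le1$. Choose it so that $k=1$ and $xk'/k\le-n$ at the first $n$ atoms of $X^2$, and $k=1$ outside small neighborhoods of these points containing no other atom of either law. The new utilities are ordered and lie in $\mathbb U$, and their optimal payoffs are still $X^1,X^2$. At $x=1$, the ratio $-V_x/V_{xx}$ is unchanged for investor 1 and tends to $0$ for investor 2 as $n\to\infty$. □

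## 4 Reversal in Incomplete Markets

Both constructions use utility functions with smoothed kinks near $x=1$. From now on we normalize $U(1)=0$. We repeatedly use the following fact: if concave functions converge pointwise on an open interval, they converge locally uniformly, and limit points of their derivatives are supergradients of the limit.

### 4.1 Piecewise Deterministic Markets

Assume (P). At a sharp kink the investor steers her wealth so that it ends in the kink if no jump occurs. This fixes her total exposure along the flow, and only its timing is left to choose. We show that additional risk aversion can move exposure to earlier times.

Let $m_\pm:=\int y^\pm\nu(dy)$ and $\kappa_0:=(m_++b^+)/(m_-+b^-)$. Then $1<\kappa_0<\infty$. At $\kappa=\kappa_0$ the number

$$p_0:=(\kappa m_--m_+)/b$$

equals $1$ if $b>0$ and equals $\kappa_0$ if $b<0$. Hence we can fix $\kappa$ slightly above $\kappa_0$ so that $1<p_0<\kappa$.

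Take $\alpha\ge0$ and $0\le g\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int g\,d\nu>0$. Define

$$k_0(z):=\kappa^{1_{\{z<0\}}},\qquad k(z):=k_0(z)e^{-\alpha\int_0^zg},\qquad w(z):=\int_0^zk,\qquad k_\pm:=k(\pm\infty).$$

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[1,\infty)$. We define $U^\varepsilon\in\mathbb U$ by

$$(U^\varepsilon)'(x):=x^{-\gamma}\,\kappa^{\chi((x-1)/\varepsilon^3)}\exp\Big(-\alpha\int_0^{(x-1)/\varepsilon}g\Big).\tag{3}$$

As $\varepsilon\downarrow0$ it converges to the function $U^0$ with derivative $k_-x^{-\gamma}$ for $x<1$ and $k_+x^{-\gamma}$ for $x>1$. Put

$$J(\theta):=\int U^0(1+\theta y)\nu(dy),\qquad H(p):=\max_{0\le\theta\le1/2}\big[b\theta p+J(\theta)\big].$$

The function $J$ is strictly concave, with $J'(0)=k_+m_+-k_-m_-$. So the maximizer $\Theta(p)$ is continuous in $(p,\alpha)$, and $H'=b\Theta$. Moreover $\Theta(p)>0$ if and only if $bp+J'(0)>0$.

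**Lemma 2.** *For small $\alpha>0$ put*

$$a:=-\frac{\int y\,g(y)k(y)H'(k(y))\,\nu(dy)}{\int y^2g(y)k(y)\,\nu(dy)} .$$

*Then the optimal amount $\theta^\varepsilon$ for $U^\varepsilon$ satisfies*

$$\limsup_{\varepsilon\downarrow0}\Big|\varepsilon^{-1}\theta^\varepsilon(\varepsilon s,1-b\varepsilon^2s)-1-\tfrac12as\Big|=o(s)\qquad(s\downarrow0).$$

*Proof.* Let $G(\tau,p):=\max_x[V^\varepsilon(\tau,x)-p(x-1)]$, with maximizer $\xi=\xi(\tau,p)$. By Lemma 1,

$$G_p=1-\xi,\qquad G_\tau=\max_{0\le\theta\le\xi/2}\Big[b\theta p+\int\big(V^\varepsilon(\tau,\xi+\theta y)-V^\varepsilon(\tau,\xi)\big)\nu(dy)\Big].\tag{4}$$

All limits as $\varepsilon\downarrow0$ below are uniform in $r\in[0,1]$.

*Step 1: Wealth changes of order $\varepsilon$.* By (1) and concavity, the functions $V^\varepsilon(\varepsilon r,\cdot)$ are uniformly Lipschitz on $[1/4,\infty)$ and converge uniformly to $U^0$ there. For $p\in(k_+,k_-)$ it follows that $\xi(\varepsilon r,p)\to1$ and $G_\tau(\varepsilon r,p)\to H(p)$. Hence

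$$\varepsilon^{-1}G(\varepsilon r,p)\to w^*(p)+rH(p),\qquad w^*(p):=\sup_z[w(z)-pz].$$

By (1), every limit of $\varepsilon^{-1}V^\varepsilon(\varepsilon r,1+\varepsilon z)$ lies between $w(z)$ and $w(z+mr)$, so its slopes lie in $[k_+,k_-]$. Conjugation gives

$$\varepsilon^{-1}V^\varepsilon(\varepsilon r,1+\varepsilon z)\to v(r,z):=\min_{k_+\le p\le k_-}\big[w^*(p)+rH(p)+pz\big].$$

A number $p$ is a minimizer if and only if it is a supergradient of $w$ at $z+rH'(p)$. Therefore

$$v_z(r,z)=k\big(z+rH'(v_z(r,z))\big)\qquad\text{for }|z|>|b|r.\tag{5}$$

*Step 2: Wealth changes of order $\varepsilon^2$.* Put $p_*:=-b^{-1}\int yk(y)\nu(dy)$. It tends to $p_0$ as $\alpha\downarrow0$, so $1<p_*<\kappa$ for small $\alpha$. Also $bp_*+J'(0)<0$, because $\int g\,d\nu>0$.

For $p$ near $p_*$ we thus have $w^*(p)=H(p)=0$. So $v(r,0)=0$, and $z=0$ is the only maximizer of $v(r,z)-pz$. It follows that $\xi(\varepsilon r,p)=1+o(\varepsilon)$.

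Substitute $\theta=\varepsilon\vartheta$ in (4) at $\tau=\varepsilon r$ and divide by $\varepsilon$. By dominated convergence the bracket tends to

$$F(r,p,\vartheta):=b\vartheta p+\int v(r,\vartheta y)\nu(dy).$$

This function is concave in $\vartheta\ge0$, with negative slope $bp+J'(0)$ at infinity. Hence the maxima converge, and the rescaled maximizers accumulate only at maximizers of $F$. Since $G(0,p)=O(\varepsilon^3)$, we get

$$\varepsilon^{-2}G(\varepsilon s,p)\to\int_0^s\max_{\vartheta\ge0}F(r,p,\vartheta)\,dr.\tag{6}$$

*Step 3: Small $s$.* Let $D:=-\int y^2k'(y)\nu(dy)>0$ and $p(q):=p_*+Dq/b$. Consider $0\le r\le s$, $q=O(s)$ and $\vartheta=1+O(s)$. By (5), uniformly in $|y|>2|b|s$,

$$v_z(r,\vartheta y)=k(y)+k'(y)\big[(\vartheta-1)y+rH'(k(y))\big]+o(s).$$

The remaining jumps are negligible, since $\int_{|y|\le2|b|s}|y|\,\nu(dy)=o(s)$. Both one-sided $\vartheta$-derivatives of $F(r,p(q),\vartheta)$ therefore equal $D[q+ar-(\vartheta-1)]+o(s)$. By concavity, all maximizers are $1+q+ar+o(s)$.

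Now pass to subgradients in $p$ in (6). Every limit point of $\varepsilon^{-2}(1-\xi(\varepsilon s,p(q)))$ has the form $bs\,(1+q+\frac12as+o(s))$. Since $\xi$ is monotone in $p$, the wealth $1-b\varepsilon^2s$ corresponds to values of $q$ whose limit points are $-\frac12as+o(s)$. At $r=s$ the maximizer is then $1+\frac12as+o(s)$. □

**Theorem 2.** *Suppose that (P) holds and $\nu$ is not a single atom. Then for every $\tau_0>0$ there are $U_1\succeq U_2$ in $\mathbb U$, $\tau\in(0,\tau_0)$ and $x>0$ with $\theta_1(\tau,x)>\theta_2(\tau,x)$.*

*Proof.* At $\alpha=0$ we have $bp+J'(0)=b(p-p_0)$. So $\Theta(k_0(y))$ equals a constant $\Theta_0>0$ when $by<0$ and vanishes when $by>0$. Therefore, as $\alpha\downarrow0$, the number $a$ tends to the mean of

$$f(y):=\Theta_0\,|b/y|\,1_{\{by<0\}}$$

under the probability measure proportional to $y^2k_0(y)g(y)\nu(dy)$.

The measure $\nu$ charges $\{by<0\}$ and is not a single atom. So its support contains nonzero points with $f(y_1)>f(y_2)$. Let $g_2$ be a narrow bump at $y_2$, and let $g_1$ be $g_2$ plus a narrow bump at $y_1$. Since $g_1\ge g_2$, the utilities (3) satisfy $U_1^\varepsilon\succeq U_2^\varepsilon$. For small $\alpha$ we have $a_1>a_2$. Apply Lemma 2, choosing first $s$ and then $\varepsilon$ small. □

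### 4.2 Markets with a Brownian Part

Assume (D) and $\nu\ne0$. We let a parameter $\delta$ tend to zero in one of three settings.

(I) There are downward jumps, and $T=\delta^2$.

(II) All jumps are upward, and $T=\delta^2$.

(III) $T$ is fixed and $\nu=\lambda\nu_0$, where $\nu_0$ has downward jumps and $0<\lambda\le\lambda(\delta)$.

In (III), $m$ and $\sigma$ are fixed, and the errors caused by jumps will be at most $C(\delta)\sqrt\lambda$. We take $\lambda(\delta)$ so small that these errors tend to zero. Put

$$\eta:=m\sqrt T/\sigma,\qquad\varepsilon:=\sigma\sqrt T\,\delta,\qquad K:=\eta\log(1/\delta),\qquad B_t:=W_{Tt}/\sqrt T .$$

Then $\varepsilon\eta=m\delta T$ and $\varepsilon=o(\eta)$. The limits of $T$ and $\eta$ are denoted by $T_0$ and $\eta_0$. They vanish in (I) and (II).

**The investors.** Let $U_2'(x):=x^{-\gamma}k(x)$. Here $k$ is smooth and nonincreasing, equals $1$ on $[1-\varepsilon,1+\varepsilon]$, equals $e^K$ below $1-\varepsilon-\varepsilon^2$, and equals $e^{-K}$ above $1+\varepsilon+\varepsilon^2$.

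Fix constants $c>\bar\vartheta>\sqrt{2/\pi}$. In (I) and (III) let $y_*:=-\inf\operatorname{supp}\nu$. In (II) let $y_*:=1$, $\bar\vartheta:=1$ and $c>2$. Put $\ell:=\varepsilon+c\delta y_*$ and $U_1':=jU_2'$, where $j$ is smooth and nonincreasing with the following values.

- In (I) and (III), $j=1$ above $1-\ell$ and $j=e^{K_1}$ below $1-\ell-\varepsilon^2$.
- In (II), $j=1$ below $1+\ell$ and $j=e^{-K_1}$ above $1+\ell+\varepsilon^2$.

The large number $K_1$ is chosen in Lemma 5, and no earlier estimate depends on it. Both utilities lie in $\mathbb U$, with $U_1\succeq U_2$ and $U_1\le U_2$.

**Rescaling.** For $|z|\le1$ put

$$v_i(s,z):=\frac{V_i(sT,1+\varepsilon z)-\varepsilon z}{\varepsilon\eta},\qquad\vartheta_i(s,z):=\frac{\theta_i(sT,1+\varepsilon z)}{\delta},\qquad P_i:=1+\eta\,\partial_zv_i .$$

Thus $P_i=\partial_xV_i$. By (1) we have $-o(1)\le v_1\le v_2$. The Bellman equation becomes

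$$\partial_sv_i=\max_\vartheta\mathcal L_i(\vartheta),\qquad\mathcal L_i(\vartheta):=\vartheta P_i+\tfrac12\vartheta^2\partial_z^2v_i+\mathcal R_i(\vartheta).\tag{7}$$

The jump term satisfies $\mathcal R_i(0)=0$ and $-r_i\le\mathcal R_i'\le0$ on $[0,\bar\vartheta]$, where with $x=1+\varepsilon z$

$$r_i(s,z):=\frac1m\int|y|\,\big|\partial_xV_i(sT,x+\delta\bar\vartheta y)-\partial_xV_i(sT,x)\big|\,\nu(dy).$$

Fix $s_1>1$. Let $r_0:=m^{-1}\int_{y>c/2}y\,\nu(dy)$ in (II), and $r_0:=0$ otherwise.

**Lemma 3.** *Uniformly in $s\in[1,s_1]$, we have $\int_{-1}^1r_2\,dz\to0$ and $\int_{-1}^1(r_1-r_0)^+dz\to0$.*

*Proof.* For a monotone function $u$,

$$\int_{-1}^1|u(1+\varepsilon z+h)-u(1+\varepsilon z)|\,dz\le\min(2,|h|/\varepsilon)\operatorname{osc}u,\tag{8}$$

where the oscillation is taken over the arguments that occur.

In (III) we have $U_2\le V_i\le\sup U_2$ on $[1-\ell,\infty)$. Since $\bar\vartheta<c$, concavity bounds $\partial_xV_i$ by $C(\delta)$ at all relevant points. Then (8) gives $\int r_i\,dz\le C(\delta)\lambda$.

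In (I) and (II), consider first the jumps $y\le y_0$. We take $y_0=c/2$ for investor 1 in (II), and an arbitrary $y_0>1$ otherwise. The relevant points lie within $O(\delta)$ of $1$, and $U_i=U_2$ on neighborhoods of these points with radius of order $\delta$. There $0\le V_i-U_i\le C\delta^2$ by (1), so concavity gives $\partial_xV_i=1+O(K)$. By (8), these jumps contribute at most

$$CK\int|y|\min(1,|y|/\delta)\,\nu(dy)\le CK\delta^{1-\beta}\to0$$

to $\int r_i\,dz$. The jumps $y>y_0$ contribute at most $(1+o(1))m^{-1}\int_{y>y_0}y\,\nu(dy)$ to $r_i$. Let $y_0\to\infty$ whenever it is free. □

The limit of $v_2$ comes from the goal-seeking problem of [11, 6]. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For $z=2\Phi(d)-1$ define

$$v^\eta(s,z):=2\int_0^{\sqrt s}\varphi(d+\eta u)\,du,\qquad\vartheta^0(s,z):=\frac{2\varphi(d)}{\sqrt s},\qquad v:=v^{\eta_0}.$$

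Differentiation gives, with $P:=1+\eta_0v_z>0$,

$$v_{zz}=-P/\vartheta^0,\qquad v_s=\vartheta^0P+\tfrac12(\vartheta^0)^2v_{zz},\qquad v(s,\pm1)=0.\tag{9}$$

**Lemma 4.** *We have $v_2\to v$ locally uniformly on $(0,\infty)\times(-1,1)$, and $\vartheta_2\to\vartheta^0$ in measure on $(1,s_1)\times(-1,1)$.*

*Proof. Upper bound.* Let $G_i(p):=\sup_x[U_i(x)-p(x-1)]$. If $Z$ is the density at time $sT$ of an equivalent martingale measure, then

$$V_i(sT,x)\le\mathbb EG_i(pZ)+p(x-1).\tag{10}$$

We have $G_1\le G_2\le C(1+p)$. For $|\log p|\le K$ the maximizer in $G_2$ lies within $\varepsilon+\varepsilon^2$ of $1$. Since $U_2(x)\le x-1$, it follows that

$$G_2(p)\le(\varepsilon+\varepsilon^2)|p-1|\qquad\text{for }|\log p|\le K.\tag{11}$$

Take $Z=\exp(-\eta B_s-\eta^2s/2)$ and $p=\exp(-\eta d\sqrt s-\eta^2s/2)$. By Gaussian tail bounds, the event $|\log pZ|>K$ contributes $O(\delta^n)$ to (10) for every $n$. A direct calculation gives

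$$\mathbb E|pZ-1|+z(p-1)=2\Phi(d+\eta\sqrt s)-1-z=\eta\,v^\eta(s,z).\tag{12}$$

Hence $\limsup v_2\le v$.

*Lower bound.* The process $\zeta_t:=2\Phi\big((d\sqrt s+B_t+\eta t)/\sqrt{s-t}\big)-1$ starts at $z$ and solves

$$d\zeta_t=\vartheta^0(s-t,\zeta_t)(dB_t+\eta\,dt).$$

Fix $s'<s$. Then $\mathbb E\zeta_{s'}\ge z+\eta\,(v^\eta(s,z)-\sqrt{s-s'})$, since $v^\eta(s-s',\cdot)\le\sqrt{s-s'}$.

Hold the amount $\delta\vartheta^0(s-t,\zeta_t)$ at time $Tt$. Wealth then equals $1+\varepsilon\zeta+M$, where $M$ is the compensated jump part. Stop trading at $t=s'$, or earlier if $M\le-1/4$. For small $\delta$ this strategy is admissible. From here on, $\zeta$ and $M$ denote the stopped values.

Let $h(u):=\sqrt{1+u^2}-1$. Itô's formula gives $\mathbb Eh(M/a)\le CT\int h(\delta y/a)\nu(dy)$ for all $a>0$. In (I) and (II), the choices $a=1$ and $a=\delta T^{1/\beta}$ yield

$$\mathbb Eh(M)=o(\delta T),\qquad\mathbb E|M|=O(\delta T^{1/\beta}).$$

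In (III) both expectations are $O(\sqrt\lambda)$. In particular, the probability of stopping early tends to zero, so stopping lowers $\mathbb E\zeta$ by only $o(\eta)$.

The definition of $U_2$ implies

$$U_2(1+\varepsilon\zeta+M)\ge\varepsilon\zeta+M-C\big[\varepsilon^2+(e^K-1+\varepsilon)|M|+h(M)\big].$$

The bracket has expectation $o(\varepsilon\eta)$; in (I) and (II) this uses $\beta<2$. As $\mathbb EM=0$, we get $\liminf v_2\ge v-\sqrt{s-s'}$. Let $s'\uparrow s$. By monotonicity in $s$ and concavity in $z$, both $v_2\to v$ and $P_2\to P$ hold locally uniformly.

*The positions.* By (7), $e:=\partial_sv_2-\mathcal L_2(\vartheta^0)\ge0$. Integrate $e$ against a smooth compactly supported test function and move the derivatives off $v_2$. Lemma 3 and (9) show that $e\to0$ locally in $L^1$. So every subsequence has a further subsequence along which $e\to0$ and $r_2\to0$ almost everywhere.

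Fix a point where this happens. The numbers $-\partial_z^2v_2$ stay bounded, since $\mathcal L_2(\vartheta^0)\ge\mathcal L_2(0)-e=-e$. For each of their limit points $A$, the interior point $\vartheta^0$ maximizes $\vartheta P-\frac12A\vartheta^2$ on $[0,\bar\vartheta]$. Thus $A=P/\vartheta^0>0$, and concavity of $\mathcal L_2$ gives $\vartheta_2\to\vartheta^0$. □

Next we show that investor 1 loses a definite amount of value. Fix a set $E$ of jump sizes with $0<\nu(E)<\infty$, consisting of negative numbers in (I) and (III). Let $\bar y$ be the mean of $|y|$ on $E$, and define $\kappa$ by

$$(\kappa-1)\int_Ey\,\nu(dy)=-\alpha m.$$

Here $\alpha=1$ in (I) and (III). In (II) we fix $\alpha\in(0,1)$ so small that $\kappa>0$.

For $0<s_0<s$, let $\varrho$ be the first zero of $B_t+\eta(s+t)/2$ in $[s-s_0,s]$, with $\varrho=s$ if there is none. Put

$$\Delta_\eta:=s-\varrho,\qquad D_\eta(t):=\eta^{-1}\mathbb E\big|e^{-\eta B_t-\eta^2t/2}-1\big|=2\int_0^{\sqrt t}\varphi(\eta u/2)\,du .$$

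The last expression also defines $D_0(t)=\sqrt{2t/\pi}$.

**Lemma 5.** *The number $K_1=K_1(\delta,\nu)$ can be chosen so that, for all $s\in[1,s_1]$ and $s_0\in(0,s)$,*

$$\limsup v_1(s,0)\le v(s,0)-\alpha\,\mathbb E\big[D_{\eta_0}(\Delta_{\eta_0})-c_*\Delta_{\eta_0}\big],\qquad c_*:=\frac{cy_*+2\sigma\sqrt{T_0}}{\bar y}.$$

*Proof.* We apply (10) at $x=1$ with $p=e^{-\eta^2s/2}$ and a new martingale measure. Until time $T\varrho$ we remove the drift $m$ through $W$, as before. At that time, on $\{\Delta_\eta>0\}$, the density process equals $1/p$. Afterwards we remove only $(1-\alpha)m$ through $W$, and we remove the rest by multiplying the jump intensity on $E$ by $\kappa$.

Write $\Delta=\Delta_\eta$, and let $n$ count the jumps in $E$ after $T\varrho$. On $\{\Delta>0\}$,

$$\Pi:=pZ=\exp\Big(-(1-\alpha)\eta(B_s-B_\varrho)-\tfrac12(1-\alpha)^2\eta^2\Delta\Big)\,\kappa^ne^{-(\kappa-1)\nu(E)T\Delta}.$$

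Put $u:=|\kappa-1|\nu(E)T\Delta=\alpha mT\Delta/\bar y$. As for (11), we have

$$G_1(p)\le(\ell+\varepsilon^2)|p-1|\tag{13}$$

for $0\le\log p\le K_1$ in (I) and (III), and for $-K_1\le\log p\le0$ in (II). Choose $K_1$ so large that $\mathbb E[1+\Pi;\,|\log\Pi|>K_1]\le\delta^4$ for all $s$ and $s_0$. This is possible because $\Pi$ and $1/\Pi$ have second moments bounded uniformly in $s$ and $s_0$.

On $\{\Delta=0\}$ the density is the one used in Lemma 4. By (11), (12) and the strong Markov property, this event contributes at most

$$\varepsilon\eta\,\big[v^\eta(s,0)-\mathbb ED_\eta(\Delta)+o(1)\big]$$

to $\mathbb EG_1(\Pi)$. On $\{\Delta>0\}$ we condition on the past at time $T\varrho$.

In (I) and (III), $\Pi=\kappa^ne^{-u}\ge e^{-K}$ for small $\delta$, and $\Pi$ has conditional mean one. So $(\Pi-1)^+$ and $(1-\Pi)^+$ both have conditional mean at most $u$. By (11) and (13), the contribution is at most

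$$(\ell+\varepsilon+2\varepsilon^2)u=\varepsilon\eta\,[c_*\Delta+o(1)].$$

In (II) we have $u=o(\eta)$. By (11), the event $n=0$ contributes at most $\varepsilon\eta[(1-\alpha)D_0(\Delta)+o(1)]$. By (13), the event $n=1$ contributes at most

$$c\delta(1-\kappa)\nu(E)T\Delta+o(\varepsilon\eta)=\varepsilon\eta\,[\alpha c_*\Delta+o(1)].$$

The event $n\ge2$ contributes $O(T^2)=o(\varepsilon\eta)$.

Add these terms. The claim follows because, by Girsanov's theorem, the law of $\Delta_\eta$ is continuous in $\eta$. □

**Theorem 3.** *Suppose that (D) holds and $\nu\neq0$. Then:*

a) *If there are downward jumps, then for every $\tau_0>0$ there are $U_1\succeq U_2$ in $\mathbb U$, $\tau\in(0,\tau_0)$ and $x>0$ with*
$$\theta_1(\tau,x)>1.1\,\theta_2(\tau,x).$$

b) *If all jumps are upward, the same holds with $1$ in place of $1.1$.*

c) *Let $\nu_0$ be an admissible Lévy measure with downward jumps, and let $0<T<T'$. There are $\rho>1$ and $\lambda_0>0$ with the following property. In each market $(m,\sigma,\lambda\nu_0)$ with $0<\lambda\le\lambda_0$ there are $U_1\succeq U_2$ in $\mathbb U$, $\tau\in(T,T')$ and $x>0$ with $\theta_1(\tau,x)>\rho\,\theta_2(\tau,x)$.*

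*Proof.* Let $\rho\ge1$ satisfy $\rho\sqrt{2/\pi}<\bar\vartheta$. Suppose that, along some sequence $\delta\downarrow0$,

$$\vartheta_1\le\rho\,\vartheta_2\qquad\text{on }(1,s_1)\times(-1,1).\tag{14}$$

We first show that (14) forces $v_1$ to be large.

By Lemmas 3 and 4 we can pass to a subsequence and fix $s\in(1,s_1)$ such that $\vartheta_2\to\vartheta^0$ and $\limsup r_1\le r_0$ for almost every $z$. We may also assume that the bounded concave functions $v_1(s,\cdot)$ converge on $(-1,1)$ to a function $\tilde v\ge0$.

For almost every $z$ we eventually have $\vartheta_1<\bar\vartheta$. The first-order condition in (7) then gives $-\vartheta_1\partial_z^2v_1\ge P_1-r_1$. Since $-\partial_z^2v_1\ge0$ everywhere, Fatou's lemma yields

$$-\tilde v''\ge\frac{1-r_0+\eta_0\tilde v'}{\rho\,\vartheta^0(s,\cdot)}=\frac{1+\eta_0\tilde v'}{\vartheta^0(\hat s,\cdot)},\qquad\hat s:=\frac{(1-r_0)^2s}{\rho^2},$$

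in the sense of distributions. Here we used $r_0\eta_0=0$, and we take $c$ so large in (II) that $r_0<1$.

By (9), the difference $f:=\tilde v-v(\hat s,\cdot)$ satisfies $-f''\ge\eta_0f'/\vartheta^0(\hat s,\cdot)$. So $f'$ times a positive integrating factor is nonincreasing, and $f$ is bounded below by the smaller of its limits at $\pm1$. These limits are nonnegative. Combining this with Lemma 5 gives

$$v(\hat s,0)\le v(s,0)-\alpha\,\mathbb E\big[D_{\eta_0}(\Delta_{\eta_0})-c_*\Delta_{\eta_0}\big].\tag{15}$$

It remains to contradict (15) in each setting. If $\eta_0=0$, then $v(s,0)=\sqrt{2s/\pi}$. After time $s-s_0$, the process $|B|$ stopped at zero is a martingale, so

$$\mathbb ED_0(\Delta_0)=\mathbb E|B_s|-\mathbb E|B_{s-s_0}|=\sqrt{2/\pi}\,\big(\sqrt s-\sqrt{s-s_0}\big).\tag{16}$$

a) Use setting (I) with $\rho=1.1$, $s_1=1.01$ and $s_0=s/2$. Choose $E$ close to $-y_*$, and $c>\bar\vartheta$ just above $1.1\sqrt{2/\pi}$, so that $c_*<1.105\sqrt{2/\pi}$. By the arcsine law,

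$$\mathbb E\Delta_0=\int_{s/2}^s\frac2\pi\arccos\sqrt{\frac{s}{2t}}\,dt=s\Big(\frac12-\frac1\pi\Big).$$

Dividing (15) by $v(s,0)$ gives

$$\frac1{1.1}\le\frac1{\sqrt2}+1.105\sqrt{1.01}\,\Big(\frac12-\frac1\pi\Big)<0.909,$$

which is false.

b) Use setting (II) with $\rho=1$ and $s_1=2$. Keep $E$ and $\alpha$ fixed, take $c$ large, and put $s_0=1/(2\pi c_*^2)$. Then $c_*\Delta_0\le\frac12D_0(\Delta_0)$. By (16), the term subtracted in (15) is at least a positive constant times $c^{-2}$. On the other hand,

$$v(s,0)-v(\hat s,0)=r_0\sqrt{2s/\pi},\qquad r_0\le\frac4{mc^2}\int_{y>c/2}y^3\nu(dy)=o(c^{-2}).$$

So (15) fails for large $c$.

c) Use setting (III) with $s_1=T'/T$, $c=1$ and $\bar\vartheta=0.9$. Choose $s_0<1$ so small that $D_{\eta_0}(t)\ge2c_*t$ for $t\le s_0$. The term subtracted in (15) is then at least $\frac12\mathbb ED_{\eta_0}(\Delta_{\eta_0})$. This is bounded away from zero for $s\in[1,s_1]$ and does not depend on $\lambda$. So (15) fails for some fixed $\rho\in(1,1.1)$.

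In each setting, (14) therefore fails for all sufficiently small $\delta$, and in (III) it fails for all $\lambda\le\lambda(\delta)$. Fixing such a $\delta$ proves the theorem. □

## 5 Characterization of Complete Markets

**Theorem 4.** *Suppose that the market satisfies (A). Then:*

a) *The market has the Arrow-Pratt property if and only if it is complete.*

b) *The relation $U_1\succeq U_2$ implies $V_1(\tau,\cdot)\succeq V_2(\tau,\cdot)$ for all $U_1,U_2\in\mathbb U$ and all $\tau>0$ if and only if $\nu=0$.*

*Proof.* Part a) follows from Theorem 1 a), Theorem 2 and Theorem 3 a), b).

If $\nu=0$, then $\theta=-mV_x/(\sigma^2V_{xx})$, so the order of the positions gives the order of the value functions. Conversely, suppose the value functions are always ordered. Then $\Psi_1/\partial_xV_1\le\Psi_2/\partial_xV_2$ in (2), and hence $\theta_1\le\theta_2$. By a) the market is complete, and Theorem 1 b) rules out jumps. □

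*Example 1.* In the market of [3, Section 4.1], suppose that the stock grows faster than the bond between jumps and has a positive risk premium. If every jump is a loss of 10%, more risk averse investors in $\mathbb U$ never hold more stock. If losses of 11% also occur, with however small a probability, this is no longer true.

*Remark 1.* Assumption (A) leaves out pure jump markets with infinite activity or with $b=0$, jumps of Blumenthal-Getoor index two, and markets with $\sigma>0$ whose jumps are all upward with infinite third moment. We make no claim about them. Our utility functions are smooth, but their absolute risk aversion is not monotone, and we do not know whether reversals occur under decreasing absolute risk aversion. For a general incomplete market we obtain reversals only at short horizons. Long horizons are covered only for rare downward jumps, by Theorem 3 c).
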